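# Total interaction index: A short proof of the efficiency of the Liu and Owen estimator in the exchangeable model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total interaction index, and more generally the superset importance, can be estimated by the average of squared differences proposed by Liu and Owen. Fruth, Roustant and Kuhnt showed that this estimator is asymptotically efficient in the model of exchangeable pairs, provided that the differences have a finite fourth moment. We give a short proof in the same model and under the same assumption. It uses one exponential family, whose canonical statistic is the estimator itself, together with dominated convergence and Lindeberg's central limit theorem. The same family gives a direct comparison with every regular estimator. The argument also applies to two other models: all function evaluations under the symmetries of the design, and conditionally i.i.d. pairs.

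*Keywords:* Sensitivity analysis, Superset importance, Asymptotic efficiency, Exchangeability, Exponential tilting

## 1. Introduction

Variance-based sensitivity analysis splits the variance of an output among its inputs and their interactions [1]. The superset importance of a group of inputs collects all the terms that involve the whole group [2, 3]. For a pair of inputs it is called the total interaction index (TII), and it is used to decide whether the two inputs interact [4].

Liu and Owen [3] estimate these indices by an average $T_n$ of squared differences of function values. The main result of Fruth, Roustant and Kuhnt [4, Propositions 6 and 7] is that $T_n$ is asymptotically efficient in the sense of van der Vaart [5, Chapter 25], when the squared difference has finite variance. They write each summand as a symmetric function of an exchangeable pair and apply Lemma 2.6 of Janon et al. [6]. The statistical model is therefore that of all square integrable exchangeable pairs (see also [7]).

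The simplest treatment of this model that we know is by Klein et al. [8, Section 3.1]. It determines the tangent set, reduces to bounded scores by density, and differentiates the parameter. It then concludes with Lemma 25.23 of [5], which rests on local asymptotic normality and Le Cam's third lemma.

Our aim is to keep only the differentiation, which takes one line, and to replace the rest by an elementary observation. Let $P$ be the law of the pair and $Y$ the summand of $T_n$, and put

$$dP_t=\frac{e^{-tY}}{c(t)}\,dP,\qquad c(t)=\mathrm E(e^{-tY}),\qquad t\ge 0. \tag{1}$$

Since $Y$ is symmetric, $P_t$ is exchangeable. Since $Y$ is a square, the density is bounded, so no truncation or exponential moment is needed. The likelihood of an $n$-sample is proportional to $e^{-ntT_n}$.

A classical finite-sample argument illustrates why this family is enough. Let $\widehat\theta$ be an unbiased competitor with finite variance. Then $\mathrm E[(\widehat\theta-T_n)e^{-ntT_n}]=0$ for all $t\ge0$. Differentiating at $0$ shows that $\widehat\theta-T_n$ is uncorrelated with $T_n$, so $\mathrm{var}(\widehat\theta)\ge\mathrm{var}(T_n)$. Our proof is the asymptotic counterpart of this argument.

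The general ideas are not new. The use of a hardest one-dimensional submodel is due to Stein [9], and exponential tilting serves this purpose in Efron [10]. Our comparison with regular estimators is a case of Hájek's convolution theorem [11], proved by Bickel's characteristic function argument (see [12]). Our contribution is to show that the one-sided family (1) gives the whole efficiency theorem of [4], and to identify further models that contain it.

Section 2 introduces the estimator, the model and the notion of efficiency. The proof is in Section 3, and Section 4 treats the two other models. Throughout, bold letters denote vectors, $-J$ is the complement of $J$ in $\{1,\dots,d\}$, and $\mathrm E$ without a subscript is the expectation under the true law.

## 2. Theoretical background

### 2.1. A short reminder of superset importance and its estimation

Let $\boldsymbol X=(X_1,\dots,X_d)$ have independent components and law $\nu$, and let $f\in L^2(\nu)$. The FANOVA decomposition [13] reads $f(\boldsymbol X)=\sum_K\mu_K(\boldsymbol X_K)$, where each $\mu_K$ integrates to zero in each of its variables. The superset importance of a nonempty set $I\subseteq\{1,\dots,d\}$ is

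$$\Upsilon_I=\sum_{K\supseteq I}\mathrm{var}(\mu_K(\boldsymbol X_K)).$$

The TII is $\mathfrak D_{i,j}=\Upsilon_{\{i,j\}}$, and $\Upsilon_{\{i\}}$ is the unnormalized total sensitivity index.

Let $\boldsymbol Z$ be an independent copy of $\boldsymbol X$, and set

$$F_J=f(\boldsymbol Z_J,\boldsymbol X_{-J}),\qquad \Delta=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F_J,\qquad Y=2^{-|I|}\Delta^2.$$

**Proposition 1** (Liu and Owen [3]). $\mathrm E(Y)=\Upsilon_I$.

*Proof.* If there is some $i\in I\setminus K$, the contributions of $\mu_K$ to $\Delta$ cancel in pairs $J$, $J\cup\{i\}$. Hence

$$\Delta=\sum_{K\supseteq I}\sum_{J\subseteq I}(-1)^{|I\setminus J|}\mu_K(\boldsymbol Z_J,\boldsymbol X_{K\setminus J}).$$

For two distinct terms, some variable occurs in exactly one of them, and integrating it out shows that they are orthogonal. Thus $\mathrm E(\Delta^2)=2^{|I|}\Upsilon_I$. □

The Liu and Owen estimator is $T_n=\frac1n\sum_{k=1}^nY_k$, computed from $n$ independent copies of $(\boldsymbol X,\boldsymbol Z)$. As in [4], we assume from now on that $\mathrm E(Y^2)<\infty$. We write

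$$\theta=\Upsilon_I,\qquad \psi=Y-\theta,\qquad \sigma^2=\mathrm E(\psi^2)=4^{-|I|}\,\mathrm{var}(\Delta^2).$$

The case $\sigma=0$ is allowed.

### 2.2. The statistical model

Following [4], fix $i\in I$ and split $\Delta=U-V$, where $U$ collects the terms with $i\in J$. Exchanging $X_i$ and $Z_i$ exchanges $U$ and $V$. So the law $P$ of $(U,V)$ belongs to the model

$$\mathcal P=\{\text{exchangeable laws on }\mathbb R^2\text{ with finite second moments}\}$$

of [6]. Estimators are functions of $n$ independent pairs. We regard $Y=2^{-|I|}(U-V)^2$ as a function on $\mathbb R^2$. The parameter is $\theta(Q)=\mathrm E_Q(Y)$, so that $\theta(P)=\theta$.

### 2.3. Asymptotic efficiency

A *path* with *score* $g$ is a family of laws $Q_t\in\mathcal P$, defined for small $t\ge0$, with $Q_0=P$, whose densities $q_t=dQ_t/dP$ are bounded by a common constant $C$ and satisfy

$$\frac{q_t-1}{t}\longrightarrow g\quad\text{in }L^2(P)\text{ as }t\downarrow0. \tag{2}$$

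These include the paths constructed in [8]. Remark 1 below checks that nothing is lost by taking bounded densities.

**Definition 1** ([5, Section 25.3]). The *efficient influence function* is the element $\widetilde\psi$ of the closed linear span of the scores such that, for every path,

$$\frac{\theta(Q_t)-\theta}{t}\longrightarrow\mathrm E(\widetilde\psi g).$$

An estimator $\widehat\theta_n$ is *regular* with limit $L$ if, for every path, $\sqrt n\,(\widehat\theta_n-\theta(Q_{1/\sqrt n}))$ converges in law to $L$ when the sample is drawn from $Q_{1/\sqrt n}$. It is *asymptotically efficient* if it is regular with limit $\mathcal N(0,\mathrm E(\widetilde\psi^2))$.

## 3. Asymptotic properties by exponential tilting

The law of large numbers and the central limit theorem show that $T_n$ is strongly consistent and that $\sqrt n(T_n-\theta)$ converges in law to $\mathcal N(0,\sigma^2)$. The next statement is Proposition 7 of [4], and for $I=\{i,j\}$ it is their Proposition 6.

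**Proposition 2.** *Let $I$ be nonempty and $\mathrm E(Y^2)<\infty$. Then $T_n$ is asymptotically efficient for $\Upsilon_I$ at $P$ in the model $\mathcal P$, and the efficient influence function is $\psi$.*

*Proof.* *Step 1: $-\psi$ is a score.* For $t\le1$ the density in (1) is symmetric and at most $1/c(1)$, so $P_t\in\mathcal P$. Since $0\le1-e^{-tY}\le tY$, dominated convergence gives $(e^{-tY}-1)/t\to-Y$ in $L^2(P)$. Taking expectations gives $(c(t)-1)/t\to-\theta$. Therefore

$$\frac1t\left(\frac{e^{-tY}}{c(t)}-1\right)=\frac1{c(t)}\left(\frac{e^{-tY}-1}{t}-\frac{c(t)-1}{t}\right)\longrightarrow-\psi\quad\text{in }L^2(P).$$

*Step 2: $\widetilde\psi=\psi$.* Along any path, (2) gives

$$\frac{\theta(Q_t)-\theta}{t}=\mathrm E\left(\psi\,\frac{q_t-1}{t}\right)\longrightarrow\mathrm E(\psi g). \tag{3}$$

By Step 1, $\psi$ lies in the linear span of the scores.

*Step 3: $T_n$ is regular with limit $\mathcal N(0,\sigma^2)$.* Take any path and $t=1/\sqrt n$. Since $q_t\le C$ and $q_t\to1$ in probability, dominated convergence gives $\mathrm{var}_{Q_t}(Y)\to\sigma^2$. Moreover $|Y-\theta(Q_t)|\le B:=Y+C\theta$, and for every $\delta>0$,

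$$\mathrm E_{Q_t}\big(B^2\mathbf 1_{\{B>\delta\sqrt n\}}\big)\le C\,\mathrm E\big(B^2\mathbf 1_{\{B>\delta\sqrt n\}}\big)\longrightarrow0.$$

So Lindeberg's condition holds, and $\sqrt n\,(T_n-\theta(Q_t))$ converges in law to $\mathcal N(0,\sigma^2)$ under $Q_t$. □

This completes the proof of the theorem. That an efficient estimator is best among regular ones is usually deduced from the general convolution theorem [5, Theorem 25.20]. Here it can be seen directly, because the likelihood ratio along (1) is exactly a function of $T_n$.

**Proposition 3.** *Under the assumptions of Proposition 2, let $\widehat\theta_n$ be regular with limit $L$. Then $L=\mathcal N(0,\sigma^2)*M$ for some probability measure $M$. Regularity is only needed along the paths $t\mapsto P_{ht}$, $h\ge0$.*

*Proof.* Put $R_n=\sqrt n(\widehat\theta_n-\theta)$ and $S_n=\sqrt n(T_n-\theta)$. Both converge in law under $P$. So along a subsequence $(R_n,S_n)$ converges in law to a pair $(R,S)$ with $R\sim L$ and $S\sim\mathcal N(0,\sigma^2)$.

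For $x\ge0$ we have $0\le e^{-x}-1+x\le x^2/2$. Dominated convergence then gives $\log c(t)=-t\theta+t^2\sigma^2/2+o(t^2)$, and so for $h\ge0$,

$$\mathrm E(e^{-hS_n})=e^{h\sqrt n\,\theta}\,c(h/\sqrt n)^n\longrightarrow e^{h^2\sigma^2/2}. \tag{4}$$

Applied to $2h$, this also shows that the variables $e^{-hS_n}$ are bounded in $L^2$, hence uniformly integrable.

An $n$-sample from $P_{h/\sqrt n}$ has density $e^{-hS_n}/\mathrm E(e^{-hS_n})$ with respect to $P^{\otimes n}$. By (3), $\sqrt n(\theta(P_{h/\sqrt n})-\theta)\to-h\sigma^2$. If $\varphi$ is the characteristic function of $L$, regularity therefore gives, for real $\omega$,

$$\frac{\mathrm E(e^{\mathrm i\omega R_n-hS_n})}{\mathrm E(e^{-hS_n})}\longrightarrow\varphi(\omega)\,e^{-\mathrm i\omega h\sigma^2}.$$

Passing to the limit along the subsequence and using (4), we obtain

$$\mathrm E(e^{\mathrm i\omega R-hS})=\varphi(\omega)\,e^{h^2\sigma^2/2-\mathrm i\omega h\sigma^2},\qquad h\ge0.$$

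As $S$ is Gaussian, both sides are entire functions of $h$, so they also agree at $h=\mathrm i\omega$. This yields $\varphi(\omega)=e^{-\omega^2\sigma^2/2}\,\mathrm E(e^{\mathrm i\omega(R-S)})$, and we take for $M$ the law of $R-S$. □

**Remark 1.** *General paths.* In [5], a path only has to be differentiable in quadratic mean:

$$\int\Big(t^{-1}\big(\sqrt{dQ_t}-\sqrt{dP}\big)-\tfrac12g\sqrt{dP}\Big)^2\longrightarrow0.$$

For bounded densities this is equivalent to (2), because $q_t-1=(\sqrt{q_t}-1)(\sqrt{q_t}+1)$.

Now let $Q_t$ be a path in $\mathcal P$ in this wider sense. Its score $g$ is centered and square integrable [5, Lemma 25.14], and it is symmetric by uniqueness of the limit. The densities proportional to $1+\tanh(tg)$, as in [8], define a bounded path $\widetilde Q_t$ in $\mathcal P$ with the same score. So bounded paths already produce every score.

Furthermore, the Hellinger distance between $Q_t$ and $\widetilde Q_t$ is $o(t)$. At $t=1/\sqrt n$, their $n$-fold products are thus at total variation distance $o(1)$. Hence $T_n$ is also regular along $Q_t$ whenever the parameter has derivative $\mathrm E(\psi g)$ along it, which is what [5] requires of the paths used to define regularity.

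## 4. Extension to other models

The proofs of Propositions 2 and 3 use only two facts about the setting: $Y$ is a function of the observation, and the model contains the family (1). We give two further cases. In the first, competitors may use all $2^{|I|}$ function evaluations. In the second, they only have to be regular in a smaller model.

**Proposition 4.** *Assume $\mathrm E(Y^2)<\infty$. With the definitions of Section 2.3, Propositions 2 and 3 remain true in the following settings.*

*(a) The observation is $(F_J)_{J\subseteq I}$. The model consists of the laws with finite second moments that are invariant under all the maps $(F_J)_J\mapsto(F_{J\triangle\{i\}})_J$, $i\in I$, where $\triangle$ is the symmetric difference.*

*(b) The observation is $(U,V)$. The model consists of the laws with finite second moments that are mixtures of product laws $\kappa\otimes\kappa$.*

*Proof.* In both cases we check that $P$ and $P_t$ belong to the model. The moment condition is preserved because the density in (1) is bounded.

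(a) The map indexed by $i$ comes from exchanging $X_i$ and $Z_i$, so it preserves $P$. It changes $\Delta$ into $-\Delta$, so it preserves $Y$ and hence $P_t$.

(b) Given the vector $\xi$ of all variables other than $X_i$ and $Z_i$, the variables $U$ and $V$ are i.i.d. Thus $P=\int\kappa_\xi\otimes\kappa_\xi\,\rho(d\xi)$, where $\rho$ is the law of $\xi$. For $s=2^{-|I|}t>0$, the standard Gaussian identity

$$e^{-s(u-v)^2}=\sqrt{4s/\pi}\int_{\mathbb R}e^{-2s(u-a)^2}e^{-2s(v-a)^2}\,da$$

shows that $P_t$ is proportional to

$$\iint\kappa_{\xi,a}\otimes\kappa_{\xi,a}\,da\,\rho(d\xi),\qquad \kappa_{\xi,a}(du)=e^{-2s(u-a)^2}\kappa_\xi(du).$$

After normalizing each $\kappa_{\xi,a}$, this is a mixture of the required form. □

## 5. Conclusion

We reproved the asymptotic efficiency of the Liu and Owen estimator for the TII and for every superset importance, in the exchangeable model and under the moment assumption of [4]. The symmetry of the summand keeps the tilted laws in the model, and its nonnegativity makes their densities bounded. This one path identifies the efficiency bound, and Lindeberg's theorem shows that the estimator attains it. The proof needs no description of the tangent set, no density argument and no contiguity theory. For the same reason, extending it to the two models of Section 4 only required checking that they contain this path.
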